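# The Smallest Distribution-Free ROC Confidence Bands: Confidence Costs the Same as Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ROC curve computed from a sample is random, and a confidence band should display this randomness without exaggerating it. We determine the smallest area that a distribution-free band can have, including the leading constant, at every pair of continuous score distributions. It is the area of the smallest prediction band for the empirical ROC curve that could be drawn if the distributions were known. We construct a rank-based band that covers the whole curve with probability at least $1-\alpha$ for all distributions and sample sizes. It attains this area up to a uniform lower-order remainder, and we prove a matching local minimax lower bound. No densities, smoothness or class balance are assumed. The same results hold for predicting the ROC curve of a future test set.

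## 1. Introduction

The Receiver Operating Characteristic (ROC) curve records the false and true positive rates of a classifier as its threshold varies. Different test samples give different curves. Zheng, Yang and Song (2024) asked for a distribution-free description of this variability and proposed bands assembled from individual conformal intervals; see also Wu et al. (2024). Their guarantee is asymptotic, concerns one random threshold of the oracle curve, and uses a consistent estimator of the class probabilities. Some assumption is unavoidable for such oracle targets (Barber, 2020; Shi, Wang and Ma, 2026). The curve of the trained classifier itself can be covered without assumptions, and this article asks how small a band for it can be.

Earlier bands for this curve are mainly of two kinds. (a) Finite-sample bands combine deviation bounds for the two classes, as in the Kolmogorov–Smirnov rectangles of Campbell (1994). Shi, Wang and Ma (2026) give variance-adaptive bounds whose testing rates are optimal up to logarithms under a monotone likelihood ratio. These results do not identify the best constant, and the rectangles can waste more than half of the sample (Section 5). (b) Asymptotic bands use the Gaussian limit of Hsieh and Turnbull (1996) or resampling (Horváth, Horváth and Zhou, 2008; Martínez-Camblor, Pérez-Fernández and Corral, 2018). Their justification needs a smooth curve. Even convergence of the normalized error in $L^1$ requires absolute continuity (Beare and Kaji, 2026). Bands for future test data were studied empirically by Macskassy, Provost and Rosset (2005).

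Our approach treats sampling noise as a random deformation of the unit square. Its law does not depend on the score distributions, and two such deformations nearly commute. A small pilot sample therefore shows the correct local shape of the curve, although in the wrong place. We design a prediction band around the pilot curve and move it into place with conformal ranks from the remaining data. The failure to commute has a known distribution, so it can be paid for in finite samples. Running the argument backwards turns any confidence band into a prediction band, which gives the lower bound.

We obtain three results. First, the band has simultaneous coverage at every sample size (Theorem 3.1). Second, its area matches the best prediction band for known distributions, uniformly over all curves (Theorem 3.2), and this area has an explicit limit for every fixed curve (Theorem 2.1). Third, no valid band improves on it throughout even a shrinking neighborhood of a given distribution (Theorem 3.3).

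Several ingredients have precedents. Romano and Wolf (2000) combined finite-sample validity with efficiency for a bounded mean. Frey (2008) and Kendall, Marin and Robert (2007) optimized bands for one distribution function and for Brownian motion. Our simulation step is close to the Bayesian bootstrap of Gu, Ghosal and Roy (2008), and our oscillation bounds are of the type introduced by Bahadur (1966). The lower bound follows the Bayesian and invariance ideas of Hájek (1972) and Hooper (1982), but it cannot rely on a differentiable parameter or on exact equivariance.

Section 2 gives the notation and the prediction benchmark. Section 3 presents the band and its optimality, and Section 4 holds the proofs. Section 5 works out two examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Problem setup and notations

A classifier has been trained on separate data, possibly from another population, and is held fixed. Let $P_k$ be the law of its score $S$ in class $k\in\{0,1\}$. Put $P=(P_0,P_1)$ and $F_k(\lambda)=P_k(S\ge\lambda)$. The ROC curve is
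$$\Gamma=\{(F_0(\lambda),F_1(\lambda)):\lambda\in[-\infty,\infty]\}.$$
An empirical ROC curve is the same set with $F_k$ replaced by sample proportions. Joining its consecutive points gives the usual staircase. We assume:

- **(A1)** The observed set $\mathcal D_{obs}$ contains $n_k$ scores from $P_k$, an unseen test set $\mathcal D_{tst}$ contains $m_k$ scores from $P_k$, and all scores are independent.
- **(A2)** $P_0$ and $P_1$ have no atoms.

For iid labeled data, (A1) holds conditionally on the labels. Our target is the empirical ROC curve $\Gamma_{tst}$ of $\mathcal D_{tst}$. We allow $m_0=m_1=\infty$, which means $\Gamma_{tst}=\Gamma$. **This is the case of confidence bands.**

Assumption (A2) is not needed for coverage. Let $\mu=(P_0+P_1)/2$, and replace $S$ by $\mu((-\infty,S))+\zeta\mu(\{S\})$ with $\zeta$ independent and uniform. The new laws satisfy (A2), their ROC curve is the linearly interpolated one, and the new ranks are those obtained by breaking ties at random. Our algorithm uses only ranks.

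Fix $\alpha\in(0,1/4)$, and define
$$\nu_k=\Big\lceil\Big(\frac1{n_k}+\frac1{m_k}\Big)^{-1}\Big\rceil,\quad \sigma_k=\nu_k^{-1/2},\quad \sigma=\sigma_0+\sigma_1,\quad N=\min_k\nu_k,\quad \varepsilon=N^{-1/6}\log^2N .$$
For confidence bands, $\nu_k=n_k$. We assume $N\ge2$. Constants $C$ depend only on $\alpha$ and may change from line to line.

**Bands.** Write $z\preceq z'$ if $z_0\ge z_0'$ and $z_1\le z_1'$, so that $z'$ is the better operating point. A *band* is a set $\mathcal B\subset[0,1]^2$ that contains $w$ whenever $z\preceq w\preceq z'$ with $z,z'\in\mathcal B$. Its area is $|\mathcal B|$. Events involving random bands are assumed measurable.

This definition loses nothing. Suppose a set meets every vertical line, or every line of a given negative slope, in an interval. Then the monotone paths from $(0,0)$ to $(1,1)$ that it contains all lie in a band inside it. Indeed, a point between two such paths in the order $\preceq$ is also between them along its line. Note also that a band containing an empirical ROC curve contains its staircase.

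We use the norm $\|z\|=\max_k|z_k|/\sigma_k$. With $e=(-\sigma_0,\sigma_1)$, the *enlargement* of $X\subset[0,1]^2$ is
$$X^r=\{w\in[0,1]^2:\ z-re\preceq w\preceq z'+re\ \text{ for some }z,z'\in X\}.$$
It is a band, it contains every point of the square within distance $r$ of a point of $X$, and $(X^r)^{r'}\subset X^{r+r'}$.

**Maps.** A *map* is a pair $\phi=(\phi_0,\phi_1)$ of nondecreasing functions on $[0,1]$ that fix $0$ and $1$. It acts on the square coordinatewise, and the preimage of a band is a band. Juxtaposition denotes composition. We write $\phi^\circ=\phi-\mathrm{id}$ and $\|\phi-\phi'\|=\sup_z\|\phi z-\phi'z\|$.

A uniform sample with order statistics $\xi_{(1)}<\dots<\xi_{(s)}$ has an empirical distribution function and a quantile function. The latter is $x\mapsto\xi_{(\lceil sx\rceil)}$ on $(0,1)$, extended to fix $0$ and $1$. An *empirical map* of size $(s_0,s_1)$ is the pair of empirical distribution functions of two independent uniform samples of these sizes. A *quantile map* is the pair of their quantile functions. Infinite size means the identity.

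The variable $F_k(S)$ is uniform under $P_k$. Hence, almost surely, an empirical ROC curve is the image of $\Gamma$ under an empirical map.

### 2.2 Prediction bands when the distribution is known

Let $U$ be an empirical map of size $(\nu_0,\nu_1)$. Our benchmark is
$$A_\beta(P)=\inf\{|\mathcal B|:\ \mathcal B\text{ a nonrandom band},\ \Pr(U\Gamma\subset\mathcal B)\ge1-\beta\}.$$
Let $\bar A_\beta(P)$ be the corresponding infimum of $\mathbb E|\mathcal B|$ over random bands independent of $U$. Both quantities describe someone who knows $P$ and only has to predict an empirical curve.

**Proposition 2.1.** *Assume (A2).*

*(a) For $\beta,\beta'\in[\alpha/2,1/2]$, we have $\bar A_\beta\le A_\beta\le C\sigma$ and*
$$|A_\beta-A_{\beta'}|+|\bar A_\beta-\bar A_{\beta'}|\le C(|\beta-\beta'|+\varepsilon)\sigma .$$

*(b) Suppose $\Gamma$ contains two points of $[\eta,1-\eta]^2$ that differ by at least $\eta>0$ in each coordinate. Then $\bar A_\alpha\ge c\sigma$ for $N\ge N_0$, where $c>0$ and $N_0$ depend only on $\alpha$ and $\eta$.*

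By (b), a remainder of order $\varepsilon\sigma$ is a vanishing fraction of the benchmark for such curves.

The benchmark has a limit for every fixed curve. Parametrize $\Gamma$ as $\gamma(u)=(x(u),y(u))$ with $x(u)+y(u)=2u$ for $u\in[0,1]$. Then $\gamma$ is Lipschitz, and so is differentiable almost everywhere. Let $W_0,W_1$ be independent Brownian bridges.

**Theorem 2.1.** *Fix $P$ satisfying (A2). Let $N\to\infty$ with $\sigma_k/\sigma\to\kappa_k$. Define*
$$Z(u)=\kappa_1x'(u)W_1(y(u))-\kappa_0y'(u)W_0(x(u)),$$
*with $Z(u)=0$ where $\gamma'(u)$ does not exist. Then*
$$\frac{A_\alpha(P)}{\sigma}\to a_\alpha(\Gamma):=\inf\Big\{\int_0^1|I(u)|\,du:\ \Pr\big(Z(u)\in I(u)\text{ for all }u\big)\ge1-\alpha\Big\},$$
*where $I$ ranges over measurable families of nonrandom closed intervals.*

## 3. Methodology

### 3.1 A band with finite-sample coverage

Put $\delta=\alpha/(4N)$. Starred objects below are simulated independently of the data, and $\Pr^*$ is probability over them.

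> **Algorithm 1. Distribution-free band for $\Gamma_{tst}$.**
>
> 1. In class $k$, set aside $p_k=\lfloor\nu_k^{5/6}\rfloor$ randomly chosen scores of $\mathcal D_{obs}$ as a pilot set. The other $c_k=n_k-p_k$ scores form the calibration set. Let $\tilde\Gamma$ be the empirical ROC curve of the pilot set.
> 2. Let $V^*$ and $T^*$ be empirical maps of sizes $(p_0,p_1)$ and $(m_0,m_1)$, and let $Q^*$ be a quantile map of size $(c_0,c_1)$, all independent. Put $G^*=Q^*T^*$. Let $\rho$ be the $(1-\delta)$-quantile of $\|V^*G^*-G^*V^*\|$.
> 3. Among the bands satisfying
> $$\Pr{}^*(G^*\tilde\Gamma\subset\tilde{\mathcal B})\ge1-\alpha+\delta,\tag{1}$$
> choose a band $\tilde{\mathcal B}$ whose area is within $\sigma/N$ of the infimum.
> 4. For $0<x<1$, let $H_k(x)$ be the fraction of class-$k$ pilot scores at or above the $\lceil c_kx\rceil$-th largest class-$k$ calibration score. Put $H_k(0)=0$ and $H_k(1)=1$.
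> 5. Return $\hat{\mathcal B}=\{z\in[0,1]^2:Hz\in\tilde{\mathcal B}^{\rho}\}$.

The *randomized version* allows a random band in Step 3. It then takes the probability in (1) over this randomization as well, and minimizes expected area.

Up to the usual correction by one, the values of $H_k$ are label-conditional conformal p-values (Vovk, 2012). The number $\rho$ depends only on $\alpha$ and the sample sizes.

**Theorem 3.1.** *Under (A1)–(A2), for all $P$ and all sample sizes,*
$$\Pr(\Gamma_{tst}\subset\hat{\mathcal B})\ge1-\alpha .$$
*This holds for both versions, and for any other rule that chooses a band satisfying (1) from the pilot set.*

### 3.2 Area of the band

The pilot curve has errors of order $\nu_k^{-5/12}$, far larger than the width of the final band. Step 5 removes them at negligible cost.

**Theorem 3.2.** *Under (A1)–(A2), for all $P$:*

*(a) Algorithm 1 satisfies $|\hat{\mathcal B}|\le A_\alpha(P)+C\varepsilon\sigma$ with probability at least $1-CN^{-2}$.*

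*(b) The randomized version satisfies $\mathbb E|\hat{\mathcal B}|\le\bar A_\alpha(P)+C\varepsilon\sigma$.*

### 3.3 Optimality at every distribution

A procedure can always favor one particular $P$, so a lower bound must involve a neighborhood. Let $\mathcal N(P)$ consist of the pairs $P'$ with $P'_k\ll P_k$ and
$$\Big|\frac{dP_k'}{dP_k}-1\Big|\le\nu_k^{-1/5},\qquad \sup_\lambda|P_k'(S\ge\lambda)-F_k(\lambda)|\le\nu_k^{-1/3},\qquad k=0,1.$$

**Theorem 3.3.** *Assume (A1)–(A2). Let $\mathcal B$ be any band computed from $\mathcal D_{obs}$, possibly randomized and possibly depending on $P$. Suppose that it contains $\Gamma_{tst}$ with probability at least $1-\alpha$ under every $P'\in\mathcal N(P)$.*

*(a) If $\Pr_{P'}(|\mathcal B|>b)\le\eta\le\alpha$ for all $P'\in\mathcal N(P)$, then $b\ge A_\alpha(P)-C(\varepsilon+\eta)\sigma$.*

*(b) $\sup_{P'\in\mathcal N(P)}\mathbb E_{P'}|\mathcal B|\ge\bar A_\alpha(P)-C\varepsilon\sigma$.*

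*(c) Both $A_\alpha$ and $\bar A_\alpha$ vary by at most $C\varepsilon\sigma$ over $\mathcal N(P)$.*

Call a band *valid* if it has coverage at least $1-\alpha$ for all $P$ satisfying (A2). Theorems 2.1 and 3.1–3.3 together give our main conclusion.

**Corollary 3.1.** *For every $P$ satisfying (A2),*
$$\Big|\inf_{\mathcal B\text{ valid}}\ \sup_{P'\in\mathcal N(P)}\mathbb E_{P'}|\mathcal B|-\bar A_\alpha(P)\Big|\le C\varepsilon\sigma,$$
*and the randomized version of Algorithm 1 attains the infimum within $C\varepsilon\sigma$ for all $P$ at once.*

*In the setting of Theorem 2.1, Algorithm 1 satisfies $\sup_{P'\in\mathcal N(P)}\Pr_{P'}(|\hat{\mathcal B}|>a\sigma)\to0$ for every $a>a_\alpha(\Gamma)$. No sequence of valid bands does so for any $a<a_\alpha(\Gamma)$.*

To first order, the optimal area depends on the sample sizes only through $1/n_k+1/m_k$. In particular, covering an unknown curve from $n$ observations takes the same area as predicting the curve of $n$ observations from a known distribution.

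## 4. Proof of the theorems

### 4.1 Auxiliary lemmas

Areas are at most one and $\sigma\ge N^{-1/2}$. Thus Proposition 2.1(a) and Theorems 3.2 and 3.3 hold for bounded $N$ after enlarging $C$. Except in Section 4.4, we therefore take $N$ large. We write *whp* for "with probability at least $1-CN^{-2}$".

We use three classical results. Here $Y$ is a uniform empirical distribution function of size $s\geq 2$.

- **DKW** (Massart, 1990). $\Pr(\sup|Y^\circ|>r/\sqrt s)\le2e^{-2r^2}$.
- **KMT** (Komlós, Major and Tusnády, 1975). There is a coupling of $Y$ and a Brownian bridge $W$ such that $\sup|Y^\circ-s^{-1/2}W|\le C(\log s)/s$ with probability at least $1-Cs^{-2}$. Either member can be generated from the other through its conditional law.
- **Gaussian isoperimetry** (Borell, 1975). Let $D$ be a function of $(W_0,W_1)$ that is 1-Lipschitz for the supremum norm, and let $\Phi$ be the standard normal distribution function. Then $\Phi^{-1}(\Pr(D\le r+t))\ge\Phi^{-1}(\Pr(D\le r))+2t$ for $t\ge0$. The factor 2 arises because the Cameron–Martin unit ball has supremum norm at most $1/2$.

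Put $\omega_k=\nu_k^{-1/6}\log\nu_k$. For large $N$, we have $\omega_k\log\nu_k\le\varepsilon\le1/4$. Call a map $\phi$ *rigid* if, for both $k$ and all $x,x'$,
$$|\phi_k^\circ(x)|\le\nu_k^{-1/3},\qquad|\phi_k^\circ(x)-\phi_k^\circ(x')|\le\omega_k(\sigma_k+|x-x'|).$$
Call a map $\chi$ *small* if, for both $k$ and all $x,x'$,
$$|\chi_k^\circ(x)|\le\sigma_k\log\nu_k,\qquad|\chi_k^\circ(x)-\chi_k^\circ(x')|\le\omega_k\sigma_k\ \text{ when }|x-x'|\le3\nu_k^{-1/3}.$$

**Lemma 4.1.** *Every band satisfies $|\mathcal B^r|\le|\mathcal B|+2r\sigma$. If $\phi$ is rigid, then*
$$\max\{|\phi^{-1}(\mathcal B^r)|,\ |(\phi\mathcal B)^r|\}\le(1+C\varepsilon)|\mathcal B|+C(r+\varepsilon)\sigma .$$

*Proof.* Use the coordinates $z=(v/\sigma)(1,1)+te$. Their Jacobian is one, and $v=\sigma_1z_0+\sigma_0z_1$ ranges over $[0,\sigma]$ on the square.

Fix $v$ and ignore endpoints. The points that are $\succeq$ some point of $\mathcal B$ form a half-line $t\ge t_-$. Those that are $\preceq$ some point of $\mathcal B$ form a half-line $t\le t_+$. The section of $\mathcal B$ is their intersection, and the section of $\mathcal B^r$ lies in $[t_--r,t_++r]$. Integrating over $v$ proves the first claim.

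Let $\psi_k$ interpolate $\phi_k$ linearly on the grid of mesh $1/\lfloor\sqrt{\nu_k}\rfloor\in[\sigma_k,2\sigma_k]$. By rigidity, its slopes lie in $[1-2\varepsilon,1+2\varepsilon]$, and $\|\phi-\psi\|\le3\varepsilon$. Thus $\psi$ and $\psi^{-1}$ send bands to bands and multiply areas by at most $1+C\varepsilon$. The second claim now follows from
$$\phi^{-1}(\mathcal B^r)\subset\psi^{-1}(\mathcal B^{r+3\varepsilon}),\qquad(\phi\mathcal B)^r\subset(\psi\mathcal B)^{r+3\varepsilon}.\qquad\square$$

**Lemma 4.2.** *If $\phi$ is rigid and $\chi$ is small, then $\|\phi\chi-\chi\phi\|\le2\varepsilon$. If also $\|\chi-\chi'\|\le\varepsilon$, then $\|\phi\chi'-\chi\phi\|\le5\varepsilon$.*

*Proof.* In each coordinate,
$$\phi_k\chi_kx-\chi_k\phi_kx=[\phi_k^\circ(\chi_kx)-\phi_k^\circ(x)]-[\chi_k^\circ(\phi_kx)-\chi_k^\circ(x)].$$
The brackets are at most $\omega_k\sigma_k(1+\log\nu_k)$ and $\omega_k\sigma_k$ in absolute value. This gives the first bound. Rigidity also gives $\|\phi\chi-\phi\chi'\|\le\varepsilon+\varepsilon(1+\varepsilon)\le3\varepsilon$, and the second bound follows. $\square$

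**Lemma 4.3.** *Let $f$ be a uniform empirical distribution or quantile function of size at least $s\ge3$, or a composition of two such functions. Put $\tau=(\log s)/s$. With probability at least $1-2s^{-3}$,*
$$|f^\circ(x)-f^\circ(x')|\le C\big(\sqrt{\tau|x-x'|}+\tau\big)\quad\text{for all }x,x'.\tag{2}$$
*Consequently, an empirical or quantile map, or a composition of two, is whp rigid if its sizes in class $k$ are at least $\nu_k^{5/6}/2$. It is whp small if they are at least $\nu_k/2$.*

*Proof.* Since $\tau$ decreases in $s$, it suffices to treat a single function at its own size. For an empirical distribution function $Y$, apply Bernstein's inequality with exponent $6\log s$ to each interval whose endpoints are multiples of $1/s$. A union bound gives (2) at these points with probability at least $1-s^{-3}$. Monotonicity extends it to all points.

The associated quantile function satisfies $|YQx-x|\le1/s$. With $d=|x-x'|$ and $d'=|Qx-Qx'|$, we obtain $|d'-d|\le C(\sqrt{\tau d'}+\tau)$. Hence $d'\le2d+C\tau$, and (2) holds for $Q$. For a composition, use $(fg)^\circ=f^\circ\circ g+g^\circ$ and $|gx-gx'|\le2d+C\tau$.

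Taking $x'=0$ in (2) gives the supremum bounds in both definitions. When $s\ge\nu_k^{5/6}/2$, we have $\tau/\sigma_k\le C\nu_k^{-1/3}\log\nu_k$. Rigidity then follows from
$$\sqrt{\tau d}+\tau\le\big(\sqrt{\tau/\sigma_k}+\tau/\sigma_k\big)(\sigma_k+d).$$
When $s\ge\nu_k/2$ and $d\le3\nu_k^{-1/3}$, the right side of (2) is at most $C\sigma_k\nu_k^{-1/6}\sqrt{\log\nu_k}\le\omega_k\sigma_k$. $\square$

**Lemma 4.4.** *Let $Q$ be a quantile map whose sizes satisfy $|s_k-n_k|\le2\nu_k^{5/6}$. Let $T$ be an independent empirical map of size $(m_0,m_1)$, and let $G$ be $QT$ or $TQ$. From $Q$, $T$ and independent auxiliary randomness, one can construct an empirical map $U$ of size $(\nu_0,\nu_1)$ such that whp $Q$, $T$ and $G$ are small and $\|G-U\|\le\varepsilon$.*

*Proof.* Let $Y$ be the empirical map associated with $Q$. Since $\nu_k\le\min(n_k,m_k)$, Lemma 4.3 shows that $Y,Q,T,G$ are whp small. On this event, uniformly in $x$,
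$$Q_k^\circ(x)=-Y_k^\circ(Q_kx)+O(1/s_k)=-Y_k^\circ(x)+O(\omega_k\sigma_k).$$
Smallness then gives $G_k^\circ=T_k^\circ-Y_k^\circ+O(\omega_k\sigma_k)$.

Apply KMT independently to $T_k$ and $Y_k$. A linear combination of independent Brownian bridges is a multiple of a Brownian bridge. So whp
$$G_k^\circ=v_kW_k+O(\omega_k\sigma_k),\qquad v_k^2=1/s_k+1/m_k,$$
with $W_0,W_1$ independent. We have $|v_k/\sigma_k-1|\le C\nu_k^{-1/6}$, and whp $\sup|W_k|\le\sqrt{\log\nu_k}$. Hence $v_k$ may be replaced by $\sigma_k$.

Generate $U_k$ from $W_k$ by KMT. Then whp $\sup|G_k-U_k|\le C\omega_k\sigma_k\le\varepsilon\sigma_k$. $\square$

### 4.2 Proof of Proposition 2.1

(a) The curve $\Gamma$ is a band of area zero. By DKW, $U\Gamma\subset\Gamma^r$ with probability at least $1-4e^{-2r^2}$. By Lemma 4.1, some band $\mathcal B_1$ therefore has area at most $C\sigma$ and coverage at least $1-\alpha/4$. This proves the first claim.

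Let $\beta<\beta'$. Given a random band of coverage $1-\beta'$, replace it by $\mathcal B_1$ with probability $(\beta'-\beta)/(\beta'-\alpha/4)$. The coverage becomes at least $1-\beta$, and the expected area grows by at most $C(\beta'-\beta)\sigma$. This settles $\bar A$.

Given a nonrandom band $\mathcal B$ of coverage $1-\beta'$, couple $U$ with $(W_0,W_1)$ by KMT and put
$$D=\sup_{z\in\Gamma}\ \inf_{w\in\mathcal B}\big\|z+(\sigma_0W_0(z_0),\sigma_1W_1(z_1))-w\big\| .$$
This function is 1-Lipschitz, and $\Pr(D\le\varepsilon)\ge1-\beta'-CN^{-2}$. By isoperimetry, a choice $t\le C(\beta'-\beta+N^{-1})$ gives $\Pr(D\le\varepsilon+t)\ge1-\beta+N^{-1}$. Using the coupling again, $\Pr(U\Gamma\subset\mathcal B^{3\varepsilon+t})\ge1-\beta$. Lemma 4.1 bounds the added area.

(b) Put $q=(\alpha+1/4)/2\in(\alpha,1/4)$, and let $z$ lie on the arc of $\Gamma$ between the two points. By the Berry–Esseen theorem, there is $r=r(\alpha,\eta)>0$ such that, for $N\ge N_0$, the events $Uz\succeq z+re$ and $Uz\preceq z-re$ each have probability at least $q$.

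On the first event the staircase crosses the line $\{z+te\}$ at some $t\ge r$, and on the second at some $t\le-r$. A band whose section on this line has length less than $2r$ therefore fails with probability at least $q$. A random band of coverage $1-\alpha$ can have such a section with probability at most $\alpha/q$.

Along the arc, the coordinate $v$ of Lemma 4.1 increases by at least $\eta\sigma$. Integration gives $\bar A_\alpha\ge2r(1-\alpha/q)\eta\sigma$. $\square$

### 4.3 Proof of Theorem 2.1

Use the coordinates $(u,t)\mapsto\gamma(u)+\tfrac12\sigma t(-1,1)$, whose Jacobian is $\sigma$. Let $\Delta(u)$ be the value of $t$ at which the staircase of $U\Gamma$ crosses the line indexed by $u$. By the remark on bands in Section 2.1, $A_\beta/\sigma$ is the infimum of $\int|I(u)|\,du$ over families of intervals that contain $\Delta$ with probability at least $1-\beta$.

The crossing point is within Euclidean distance $1/N$ of $U\gamma(v)$ for some $v=v(u)$. Thus
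$$\tfrac12\sigma\Delta(u)(-1,1)=\gamma(v)-\gamma(u)+U^\circ(\gamma(v))+O(1/N).\tag{3}$$
Adding the two coordinates gives $\sup_u|v-u|=O_p(\sigma)$. As $\gamma$ is Lipschitz, it follows that $\sup|\Delta|=O_p(1)$.

Couple $U$ with $(W_0,W_1)$ by KMT, and fix a small $\eta>0$. Choose $M$ so that, for all large $N$, both $\sup|\Delta|$ and $\sup|Z|$ are at most $M$ with probability at least $1-\eta/2$. By Egorov's theorem, there is a set $J\subset[0,1]$ with $|J^c|\le\eta/M$ such that
$$\gamma(v)-\gamma(u)=(v-u)\gamma'(u)+o(|v-u|)\quad\text{uniformly in }u\in J.$$
Take the determinant of $\gamma'(u)$ with each side of (3). The tangential term vanishes and $x'+y'=2$. So, uniformly on $J$,
$$\sigma\Delta(u)=x'(u)U_1^\circ(y(v))-y'(u)U_0^\circ(x(v))+o_p(\sigma).$$
The coupling and the uniform continuity of the bridges give $\sup_J|\Delta-Z|\to0$ in probability.

Now take intervals that contain one of the processes $\Delta$ and $Z$. Widen them by $\eta$ on each side on $J$, and replace them by $[-M,M]$ off $J$. For large $N$, the new intervals contain the other process with a loss of at most $\eta$ in probability. Their integral grows by at most $4\eta$. Hence
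$$A_{\alpha+\eta}/\sigma-4\eta\le a_\alpha(\Gamma)\le A_{\alpha-\eta}/\sigma+4\eta .$$
Apply Proposition 2.1(a), let $N\to\infty$, and then let $\eta\to0$. $\square$

### 4.4 Proof of Theorem 3.1

Transform each class-$k$ score by $F_k$. Let $V$ and $T$ be the empirical maps of the pilot and test sets, and let $Q$ be the quantile map of the calibration set. Then $(V,Q,T)$ has the law of $(V^*,Q^*,T^*)$, and almost surely
$$\tilde\Gamma=V\Gamma,\qquad\Gamma_{tst}=T\Gamma,\qquad H=VQ .$$
The map $G=QT$ is independent of $(\tilde\Gamma,\tilde{\mathcal B})$. By (1), $GV\Gamma\subset\tilde{\mathcal B}$ with probability at least $1-\alpha+\delta$. By the definition of $\rho$, $\|VG-GV\|\le\rho$ with probability at least $1-\delta$. When both events occur,
$$H\Gamma_{tst}=VG\Gamma\subset\tilde{\mathcal B}^\rho,$$
which says that $\Gamma_{tst}\subset\hat{\mathcal B}$. $\square$

### 4.5 Proof of Theorem 3.2

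For large $N$, each exceptional probability $CN^{-2}$ below is at most $\delta$. Lemmas 4.2 and 4.3 then give $\rho\le2\varepsilon$. They also show that $V$ and $H=VQ$ are whp rigid.

(a) By Proposition 2.1(a), there is a nonrandom band $\mathcal B_0$ with
$$\Pr(U\Gamma\subset\mathcal B_0)\ge1-\alpha+2\delta,\qquad|\mathcal B_0|\le A_\alpha+C\varepsilon\sigma\le C\sigma .$$
Fix a rigid value of $V$, and couple $G^*$ with $U$ by Lemma 4.4. By Lemma 4.2, $\|G^*V-VU\|\le5\varepsilon$ with probability at least $1-\delta$. If also $U\Gamma\subset\mathcal B_0$, then
$$G^*\tilde\Gamma=G^*V\Gamma\subset(V\mathcal B_0)^{5\varepsilon}.$$
So the band $(V\mathcal B_0)^{5\varepsilon}$ satisfies (1). Although it is unknown, its area bounds the infimum in Step 3. Lemma 4.1 therefore gives $|\tilde{\mathcal B}|\le A_\alpha+C\varepsilon\sigma$.

When $H$ is rigid, a second application of Lemma 4.1 gives
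$$|\hat{\mathcal B}|\le(1+C\varepsilon)|\tilde{\mathcal B}|+C\varepsilon\sigma,\tag{4}$$
and (a) follows.

(b) Take $\mathcal B_0$ random and independent of everything else, with the same coverage and with $\mathbb E|\mathcal B_0|\le\bar A_\alpha+C\varepsilon\sigma$. The same argument gives $\mathbb E(|\tilde{\mathcal B}|\mid V)\le\bar A_\alpha+C\varepsilon\sigma$ for rigid $V$. Take expectations in (4) on the event that $V$ and $H$ are rigid. The complement contributes at most $CN^{-2}\le C\varepsilon\sigma$. $\square$

### 4.6 Proof of Theorem 3.3

We convert $\mathcal B$ into a prediction band for $U\Gamma$ of nearly the same area.

*Step 1: a prior.* Carry out the following construction independently in the two classes. We omit the subscript $k$ on the new objects.

Let $K=\lceil\nu_k^{1/3}\rceil$ and $L=\lceil\nu_k^{1/2}\rceil$. Draw $\theta$ from the Dirichlet law with $K$ parameters equal to $L$. Let $\psi$ be linear between the grid points $j/K$, with $\psi(j/K)=\theta_1+\dots+\theta_j$. Draw all scores from the law $P_k^\psi$ with survival function $\psi\circ F_k$. Its density with respect to $P_k$ is $K\theta_j$ on the cell $\{(j-1)/K<F_k\le j/K\}$.

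The ROC curve of $P^\psi$ is $\psi\Gamma$. Thus $\Gamma_{tst}=T\psi\Gamma$, where $T$ is an empirical map of size $(m_0,m_1)$ independent of $(\psi,\mathcal D_{obs})$.

Let $M_j$ count the observed scores in cell $j$. The posterior of $\theta$ is Dirichlet with parameters $L+M_j$. Let $\bar\psi$ be the posterior mean of $\psi$.

We use the following representation twice. Consider a Dirichlet law whose parameters are positive integers with partial sums $r_j$ and total $s+1$. Its partial sums are distributed as the uniform order statistics $\xi_{(r_j)}$, with $\xi_{(s+1)}=1$. These equal $Q(r_j/(s+1))$ for a quantile function $Q$ of size $s$.

*Step 2: the prior is local.* By the representation, we may take $\psi=Q'$ on the grid, where $Q'$ is a quantile function of size $KL-1$. The cumulative cell frequencies are $Y\psi(j/K)$ for a uniform empirical distribution function $Y$ of size $n_k$. Hence, on the grid,
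$$\bar\psi^\circ=\frac{n_k}{KL+n_k}(YQ')^\circ .$$
By Lemma 4.3, whp both $\psi$ and $\bar\psi$ satisfy (2) on the grid with $\tau\le C\nu_k^{-5/6}\log\nu_k$. Their slopes then differ from one by at most $C(\sqrt{K\tau}+K\tau)\le\nu_k^{-1/5}$. Their distance from the identity is at most $C\sqrt\tau\le\nu_k^{-1/3}$. Thus whp $P^\psi\in\mathcal N(P)$ and $\bar\psi$ is rigid.

*Step 3: the posterior.* Apply the representation to the posterior. The joint law can be realized by first drawing $\mathcal D_{obs}$ and $\mathcal B$, and then setting $\psi=Q\bar\psi$ on the grid. Here $Q$ is a quantile map of sizes $n_k+KL-1$, and $Q$, $T$ and $(\mathcal D_{obs},\mathcal B)$ are independent.

Apply Lemma 4.4 to $G=TQ$. The resulting empirical map $U$ is independent of $(\mathcal D_{obs},\mathcal B)$. We work on the event of that lemma, with $\bar\psi$ rigid.

The function $\psi-\bar\psi$ is piecewise linear and equals $Q^\circ\circ\bar\psi$ on the grid. So $\psi x-Q\bar\psi x$ is a convex combination of the two differences $Q^\circ(\bar\psi x')-Q^\circ(\bar\psi x)$, where $x'$ is a grid point adjacent to $x$. For these points, $|\bar\psi x'-\bar\psi x|\le3\nu_k^{-1/3}$. Smallness of $Q$ gives $|\psi x-Q\bar\psi x|\le\omega_k\sigma_k$.

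Smallness of $T$ now gives $\|T\psi-G\bar\psi\|\le2\varepsilon$. With Lemma 4.2, we conclude that whp
$$\|T\psi-\bar\psi U\|\le7\varepsilon .\tag{5}$$

*Step 4: the conversion.* Put $\mathcal B'=\bar\psi^{-1}(\mathcal B^{7\varepsilon})$ if $\bar\psi$ is rigid, and $\mathcal B'=\emptyset$ otherwise. This band is independent of $U$. On the event of Step 3, inequality (5) shows that $T\psi\Gamma\subset\mathcal B$ implies $U\Gamma\subset\mathcal B'$. By Step 2, the coverage assumption and Lemma 4.1,
$$\Pr(U\Gamma\subset\mathcal B')\ge1-\alpha-CN^{-2},\qquad|\mathcal B'|\le(1+C\varepsilon)|\mathcal B|+C\varepsilon\sigma .\tag{6}$$

For (a), replace $\mathcal B'$ by the empty set when $|\mathcal B|>b$. This lowers its coverage by at most $\eta+CN^{-2}$. By independence, some realization of $\mathcal B'$ has at least the average coverage. Therefore
$$A_{\alpha+\eta+CN^{-2}}\le(1+C\varepsilon)b+C\varepsilon\sigma .$$
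We may assume $b\le A_\alpha\le C\sigma$, and Proposition 2.1(a) gives the claim.

For (b), let $b$ denote the supremum in the statement. Under the prior, $\mathbb E|\mathcal B|\le b+CN^{-2}$. Then (6) gives $\bar A_{\alpha+CN^{-2}}\le(1+C\varepsilon)b+C\varepsilon\sigma$, and we conclude in the same way.

For (c), take $P'\in\mathcal N(P)$, and now let $\psi_k$ be the distribution function of $F_k(S)$ under $P_k'$. The ROC curve of $P'$ is $\psi\Gamma$, and the definition of $\mathcal N(P)$ makes $\psi$ rigid. By Lemmas 4.2 and 4.3, whp $\|U\psi-\psi U\|\le2\varepsilon$.

A prediction band $\mathcal B_0$ for $P$ therefore yields the prediction band $(\psi\mathcal B_0)^{2\varepsilon}$ for $P'$. A prediction band $\mathcal B_0$ for $P'$ yields $\psi^{-1}(\mathcal B_0^{2\varepsilon})$ for $P$. Each conversion loses at most $CN^{-2}$ in coverage. Lemma 4.1 and Proposition 2.1(a) finish the proof. $\square$

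## 5. Examples

Both examples are analytic. We take $n_0=n_1=n$ and $m_0=m_1=\infty$, so that $\sigma=2/\sqrt n$. Let $w_\alpha$ be the infimum in Theorem 2.1 with $Z$ replaced by a single Brownian bridge.

### 5.1 Example 1: an uninformative classifier

When $P_0=P_1$, the curve is the diagonal and $Z=(W_1-W_0)/2$. Thus $a_\alpha=w_\alpha/\sqrt2$.

For $\alpha=0.05$, the Kolmogorov quantile is about $1.358$, so $w_\alpha\le2.72$. Algorithm 1 therefore has asymptotic area at most $3.85/\sqrt n$. Campbell's rectangles, with level $\sqrt{0.95}$ in each class, use the quantile $1.478$ and have asymptotic area about $5.91/\sqrt n$. Both bands have the same finite-sample guarantee, but in the limit the rectangles need more than $2.3$ times as many observations to reach the same area.

### 5.2 Example 2: interleaved classes

Let the two classes be uniform on alternate members of $2K$ equal intervals. The curve $\Gamma_K$ is a staircase within $1/K$ of the diagonal. We have $Z(u)=W_1(y(u))$ on its horizontal pieces and $Z(u)=-W_0(x(u))$ on its vertical pieces. We claim that
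$$\liminf_{K\to\infty}a_\alpha(\Gamma_K)\ge w_\alpha,$$
which is $\sqrt2$ times the value at the diagonal.

To see this, fix a compact set of paths that contains a Brownian bridge with probability at least $1-\eta$. Given feasible intervals $I$, keep the paths in this set that satisfy the constraints on the horizontal pieces. Their envelope has a width $g$ with $\int g\ge w_{\alpha+\eta}$, and the modulus of continuity of $g$ is bounded independently of $K$ and $I$.

The horizontal pieces therefore contribute at least $\frac12\int g(y(u))x'(u)\,du\ge\frac12w_{\alpha+\eta}-o(1)$ to $\int|I|$. The vertical pieces contribute the same. Finally, $w_{\alpha+\eta}\ge w_\alpha-C\eta$ by Proposition 2.1(a) and Theorem 2.1 at the diagonal. Letting $\eta\to0$ proves the claim.

The optimal constant is thus discontinuous in the curve, and a consistent estimate of $\Gamma$ is not enough to find it. Algorithm 1 nevertheless attains $A_\alpha$ uniformly, even when $K$ grows with $n$.

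## 6. Conclusion

We have identified the smallest first-order area of a distribution-free band for the ROC curve of a trained classifier, at every pair of continuous score distributions. One procedure attains it while keeping finite-sample coverage, both for the population curve and for the curve of a future test set.

The optimality is a large-sample statement. The relative remainder $N^{-1/6}\log^2N$ decays slowly, we have run no simulations, and we claim no improvement over existing bands at moderate sample sizes. We also give no efficient algorithm for the minimization in Step 3, although any feasible choice keeps the coverage guarantee. The lower bound does not cover scores with atoms, and covariate shift between $\mathcal D_{obs}$ and $\mathcal D_{tst}$ is not treated.
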